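# Enumerating instantiations of independent variables after a single sort

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms that list the instantiations of a Bayesian network in decreasing order of probability compare products of probabilities at every step. We ask how much is lost if the local probability ratios are sorted once and their values are then discarded. For independent binary variables, we give one fixed list that contains the $k$ most probable instantiations among its first $k\,e^{(2+o(1))\sqrt{\ln k}}$ entries. This holds for any number of variables and any probabilities, with tied instantiations all counted in the rank. The list is generated lazily, and the constant 2 is optimal when the number of variables is unrestricted. For independent variables with arbitrarily many states, $k\,e^{O(\sqrt{\ln k}\,\ln\ln k)}$ entries suffice. For chains of dependent variables with at most three states, exponentially many entries in $k$ can be necessary.

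## 1 INTRODUCTION

Many systems examine the instantiations of a probabilistic model one at a time, starting with the most probable. Srinivas and Nayak [1996] showed how to produce this sequence for a singly connected Bayesian network by lazy operations on sorted lists. Their central operation, $\otimes$, forms the sorted product of several lists. It uses two kinds of information. Some entries of the product *dominate* others, because of their positions in the lists and whatever the values are. The undominated entries form a *fringe*, and the values are consulted to choose among them.

It is natural to ask how far positions alone can take us. In model-based diagnosis, for example, an engineer may be able to say which faults are more common than which without being able to supply their priors. We would still like a short list of candidates that is certain to include the $k$ most probable ones.

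The same need arises in decoding. Some decoders sort the received bits by reliability and then test error patterns from a fixed table [Duffy *et al.*, 2022]. An error pattern is an instantiation of independent binary variables, and the table is useful only if probable patterns occur early in it.

The order within each variable is not enough. With $n$ independent binary components, any set of at most $\log_2 k$ faults may be among the $k$ most probable candidates, and the number of such sets grows with $n$. We therefore allow one further step, a single sort of the faults of all the components together. We call a list of instantiations that depends only on the outcome of this sort a *schedule*.

In this paper we determine how good a schedule can be. For independent binary variables, in the worst case over their number and their probabilities, the number of entries needed to cover the $k$ most probable instantiations is

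$$k\,\exp\!\big((2+o(1))\sqrt{\ln k}\big).$$

The overhead is thus smaller than any positive power of $k$. By contrast, no schedule that adds up fixed positive, nondecreasing weights of the sorted positions achieves even a polynomial in $k$.

Section 2 constructs the schedule. It scores each instantiation by the largest probability that it could have, given the sort. The analysis then has two phases. Section 3 shows that the score nearly determines the best rank that an instantiation can attain, and Section 4 counts the instantiations with a given score. Section 5 obtains a slightly weaker bound for independent variables with many states, and shows that the result fails for dependent variables. Section 6 reviews related work, and Section 7 lists some open questions.

## 2 A SCHEDULE FOR BINARY VARIABLES

Throughout, constants in $O(\cdot)$ are absolute, and $[n]=\{1,\dots,n\}$. We write $\mathrm{Ent}$ for entropy in natural units, and $h(p)=-p\ln p-(1-p)\ln(1-p)$.

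### 2.1 WHAT IS A SCHEDULE?

Consider a network with no arcs, in which every state has positive probability. Choose a most probable state of each variable and call it the *mode*. Call the other states *faults*. The *weight* of a fault is $\ln(P(\text{mode})/P(\text{fault}))$. Number all the faults of the network so that

$$0\le w_1\le w_2\le\cdots.$$

We call such a vector $w$ *sorted*. The *pattern* of the network records which variable each numbered fault belongs to. Every sorted vector arises from some network with the given pattern.

An instantiation is a set $S$ of faults, at most one from each variable. Let $w(S)$ be its total weight. Its probability is $P_w(S)=e^{-w(S)}/Z(w)$, where

$$Z(w)=\prod_i Z_i(w),\qquad Z_i(w)=1+\sum_{o\text{ a fault of variable }i}e^{-w_o}.$$

The *rank* of $S$ is

$$r_w(S)=\#\{T: w(T)\le w(S)\}.$$

In the absence of ties, this is the position of $S$ in the output of $\otimes$. A small enough perturbation of $w$ never increases a rank, so our lower bounds do not depend on ties. We sometimes give infinite weight to faults outside $S$. Large finite weights give $S$ the same rank.

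A *schedule* is a list of all instantiations that depends only on the pattern. For a given pattern, define

$$U(k)=\#\{S: r_w(S)\le k\text{ for some sorted }w\}.$$

Every schedule puts one of these instantiations at position $U(k)$ or later. Listing instantiations in increasing order of $\min_w r_w(S)$ puts all of them in the first $U(k)$ positions, for every $k$ at once. Thus $U(k)$ is exactly the best possible guarantee.

If all $n$ variables are binary, we identify each variable with its fault. Instantiations are then the subsets of $[n]$. We assume this until Section 5, except in Section 3.1.

### 2.2 SCORING AN INSTANTIATION

We now find the sorted weights under which a given $S$ is most probable. This is the classical isotonic fit [Ayer *et al.*, 1955], with fault probabilities limited to $1/2$.

Let $F(i)=|S\cap[i]|$, and let $\ell_0\ge0$ be the largest maximizer of $F(i)-i/2$. We call $[\ell_0]$ the *head* of $S$. The vertices of the least concave majorant of $F$ on $\{\ell_0,\dots,\max S\}$ cut the positions $\ell_0+1,\dots,\max S$ into intervals, which we call *blocks*. The empty set has an empty head and no blocks.

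A block of length $\ell$ containing $a$ elements of $S$ has *slope* $a/\ell$. By construction:

* At least half of every final segment of the head lies in $S$.
* At most a fraction $a/\ell$ of every initial segment of a block lies in $S$. Hence at least that fraction of every final segment does.
* The slopes lie in $(0,1/2)$ and strictly decrease from block to block.

Conversely, any head and sequence of blocks with these properties is the decomposition of the set that they describe.

Let $p_i$ be $1/2$ on the head, the slope on each block, and $0$ afterwards. The *score* of $S$ is

$$H(S)=\sum_i h(p_i)=\ell_0\ln2+\sum_{\text{blocks}}\ell\,h(a/\ell).$$

It does not depend on $n$. The contribution of a block satisfies

$$a\ln(\ell/a)\le \ell\,h(a/\ell)\le a\ln(\ell/a)+a. \tag{1}$$

Let $B$ be the head or a block. On $B$, a sorted $w$ is a nonnegative combination of indicators of final segments. Therefore

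$$w(S\cap B)\ge\sum_{i\in B}p_iw_i. \tag{2}$$

Gibbs' inequality gives $p_iw_i+\ln(1+e^{-w_i})\ge h(p_i)$, so $w(S)+\ln Z(w)\ge H(S)$. Both steps are equalities for the sorted weights $\theta_i=\ln((1-p_i)/p_i)$. Hence

$$H(S)=\min_{w\text{ sorted}}\big(w(S)+\ln Z(w)\big). \tag{3}$$

Under $\theta$, the set $S$ has probability $e^{-H(S)}$. At most $e^{H(S)}$ sets can have that probability or more, so

$$\min_w r_w(S)\le e^{H(S)}. \tag{4}$$

### 2.3 GENERATING THE SCHEDULE

Our schedule lists sets in increasing order of score, breaking ties by the sum of the elements and then arbitrarily. It begins

$$\emptyset,\ \{1\},\ \{2\},\ \{1,2\},\ \{3\},\ \{1,3\},\ \{2,3\},\ \{1,2,3\},\ \{4\},\ \{5\},\ \{1,4\},\ \{6\},\dots$$

The schedule for $n$ variables consists of the entries contained in $[n]$. Figure 1 generates it on demand, using a standard spanning tree of the subsets (see [Lv *et al.*, 2007]).

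---

**begin Generate-schedule**$(n)$

1. Output $\emptyset$. Put $\{1\}$ in a heap ordered by the key $(H(S),\sum_{i\in S}i)$.
2. Each time an entry is demanded:

   (a) Remove the least set $S$ from the heap and output it. Let $m=\max S$.

   (b) If $m<n$, insert $S\cup\{m+1\}$ and $(S\setminus\{m\})\cup\{m+1\}$.

**end Generate-schedule**

Figure 1: Generating the schedule.

---

Every nonempty set is inserted exactly once. By Equation 3, adding an element or increasing an element cannot decrease the score. Either change therefore strictly increases the key, and the output is in the required order.

The $K$th entry comes after all its proper subsets, so it has at most $\log_2K$ elements. A score is computed by one convex hull scan of the elements. Thus the $K$th entry costs $O(\log(K+1))$ operations, counting arithmetic operations and logarithms at unit cost.

## 3 FROM SCORES TO RANKS

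Equation 4 says that a set with a small score can have a small rank. In this section we prove the converse: no sorted weights give $S$ a rank much below $e^{H(S)}$.

### 3.1 COUNTING WITH ENTROPY

We use two standard facts. First, let $T$ be a random element of a finite set $\Omega$. Let $u$ be a real function on $\Omega$, and put $Y(x)=\ln\#\{T'\in\Omega:u(T')\le x\}$. Then

$$E\,Y(u(T))\ge \mathrm{Ent}(T)-\ln(1+\ln|\Omega|). \tag{5}$$

To see this, number $\Omega$ in increasing order of $u$. The $j$th element has $Y(u)\ge\ln j$. Now apply Gibbs' inequality with the distribution proportional to $1/j$.

Second, suppose that we have $G$ random points in the plane, each with finite support. We can change their distributions, within their supports, so that:

* the total mean of the first coordinates is unchanged;
* the total mean of the second coordinates does not decrease;
* all the points are deterministic, except possibly one that takes two values.

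Indeed, maximizing the second total is a linear program with $G+1$ equality constraints. An optimal vertex has at most $G+1$ nonzero coordinates. We call this step *reduction to a vertex*.

Now consider independent variables, not necessarily binary, with $D\ge1$ states in total and finite weights. For $x\ge0$, let $\Psi(x)=\ln\#\{T:w(T)\le x\}$. We show that $\Psi$ is nearly concave.

Take $T,T'$ with $w(T)\le x$ and $w(T')\le x'$, and let $z=(x+x')/2$. Exchange their states one variable at a time. The sum of the two weights stays at most $2z$, and the difference ends as the negative of its initial value. So there is a variable $i$ such that the difference is at most zero on one side of its exchange and at least zero on the other.

Stop there, and set variable $i$ to its mode in both instantiations. Each now has weight at most $z$. The original pair can be recovered from the new pair, the variable $i$, and the two erased states. There are at most $D^2$ choices for these last data. Hence

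$$\Psi\Big(\frac{x+x'}2\Big)\ge\frac{\Psi(x)+\Psi(x')}2-\ln D .$$

Fix $x<x'$. Let $f$ be the chord of $\Psi$ over $[x,x']$ minus $\Psi$. The function $f$ is bounded and vanishes at both ends. Every point of the interval is the midpoint of an endpoint and another point of the interval. Therefore $\sup f\le\frac12\sup f+\ln D$, which gives $f\le2\ln D$.

Let $T$ be any random instantiation. Reducing the single point $(w(T),\Psi(w(T)))$ to a vertex and using the bound on $f$, we obtain

$$\Psi(E\,w(T))\ge E\,\Psi(w(T))-2\ln D.$$

There are at most $e^{D-1}$ instantiations, so Equation 5 costs at most a further $\ln D$. This proves the following.

**Lemma 1.** *For independent variables with $D$ states in total and any random instantiation $T$, at least $e^{\mathrm{Ent}(T)}/D^3$ instantiations have weight at most $E\,w(T)$.*

### 3.2 REMOVING THE DEPENDENCE ON THE NETWORK SIZE

We return to binary variables. Fix $S$ and a sorted $w$, and assume that $L=H(S)$ is large. Our aim is to find $e^{L-O(L^{2/5}\ln L)}$ sets of weight at most $w(S)$. Lemma 1 alone does not suffice, since $\max S$ can be exponential in $L$.

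Put $\rho=L^{2/5}$. Call a block *sparse* if its slope is less than $e^{-\rho}$. The head and the other blocks form an initial segment $[N]$. Let $H_1$ be the contribution of $[N]$ to the score, and let $H_2=L-H_1$.

**The initial segment.** Since $h(p)\ge p$ on $[0,1/2]$, we have $N\le Le^\rho$. Include each $i\in[N]$ independently with probability $p_i$. The resulting set has entropy $H_1$, and by Equation 2 its mean weight is at most $w(S\cap[N])$. Lemma 1 gives

$$e^{H_1-O(\rho)}\ \text{ subsets of }[N]\text{ of weight at most }w(S\cap[N]). \tag{6}$$

If $N=0$, the empty set suffices.

**Cells.** In a sparse block with parameters $a$ and $\ell$, mark off $a$ consecutive *cells* of length $\lfloor\ell/a\rfloor$, starting at the left end. The $j$th element of $S$ in the block has offset at least $j\ell/a$. It is therefore at or beyond the last position of the $j$th cell.

Let $\lambda_c$ be the length of cell $c$, and let $u_c$ be the largest weight in it. Summing over all cells gives

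$$\sum_c u_c\le w(S\setminus[N]). \tag{7}$$

Every $\lambda_c$ exceeds $e^\rho-1$. By Equation 1, there are at most $L/\rho=L^{3/5}$ cells, and $\sum_c\ln\lambda_c\le L$. Since $\ln(\ell/a)\le\ln\lambda_c+1/\lambda_c$ for a cell of the block, Equation 1 also gives

$$H_2\le 1+\sum_c(\ln\lambda_c+1). \tag{8}$$

Choosing one element from each cell would give only $\prod_c\lambda_c$ sets, losing a factor of $e$ per cell. To recover this factor we let cells of similar length share their elements.

**Groups.** Each cell with $\ln\lambda_c>L^{3/5}$ forms a group by itself. There are at most $\rho$ such cells. Classify the other cells by $\lfloor L^{-1/5}\ln\lambda_c\rfloor$, which gives at most $\rho+1$ classes. Split each class into groups of $\lceil L^{1/5}\rceil$ cells and at most one smaller group. In total there are $O(\rho)$ groups.

Consider a group $g$ of $b$ cells, with smallest length $\lambda_-$ and largest length $\lambda_+$. Let $\Omega_g$ consist of the $b$-element subsets of the union of these cells. If $T\in\Omega_g$ has $n_c$ elements in cell $c$, define $u(T)=\sum_c n_cu_c$. Then $u(T)\ge w(T)$. Put

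$$Y_g(x)=\ln\#\{T\in\Omega_g:u(T)\le x\}.$$

Sets with the same counts $n_c$ have the same value of $u$, and there are $\prod_c\binom{\lambda_c}{n_c}\ge(\lambda_-/b)^b$ of them. Also $|\Omega_g|\le(b\lambda_+)^b$. So all the values $Y_g(u(T))$ lie in an interval of length

$$b\ln(\lambda_+/\lambda_-)+2b\ln b=O(\rho). \tag{9}$$

Draw $T_g\in\Omega_g$ as follows. Throw $b$ balls independently and uniformly into the $b$ cells, and then choose a uniform set with the resulting counts. Since $E\,n_c=1$, we have $E\,u(T_g)=\sum_{c\in g}u_c$. A particular set has probability

$$\frac{b!\,b^{-b}}{\prod_c\lambda_c(\lambda_c-1)\cdots(\lambda_c-n_c+1)}\le 2\,b!\,b^{-b}\prod_c\lambda_c^{-n_c},$$

because $(1-b/\lambda_-)^b\ge1/2$ for large $L$. Using $b!\le e\sqrt b\,(b/e)^b$, we obtain

$$\mathrm{Ent}(T_g)\ge\sum_{c\in g}(\ln\lambda_c+1)-O(\ln L).$$

Since $\ln|\Omega_g|=O(L^2)$, Equation 5 gives a lower bound of the same form for $E\,Y_g(u(T_g))$.

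**Combining the groups.** Reduce the points $(u(T_g),Y_g(u(T_g)))$ to a vertex. If one of them takes two values, keep the value with the smaller first coordinate. This does not increase the first total, and by Equation 9 it decreases the second by $O(\rho)$. We obtain numbers $x_g$ with

$$\sum_gx_g\le\sum_cu_c,\qquad \sum_gY_g(x_g)\ge H_2-O(\rho\ln L),$$

where the second inequality uses Equation 8.

Choose a set with $u\le x_g$ from each $\Omega_g$, choose a set counted in Equation 6, and take their union. Different choices give different unions. By Equation 7, every union has weight at most $w(S)$. We have shown:

**Lemma 2.** *For independent binary variables, every sorted $w$ and every $S$ of sufficiently large score satisfy*

$$\ln r_w(S)\ge H(S)-O\big(H(S)^{2/5}\ln H(S)\big).$$

## 4 THE OVERHEAD OF THE SCHEDULE

Let $A(L)$ be the number of finite sets of positive integers with score at most $L$. We estimate $A(L)$ through the series

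$$\Phi(s)=\sum_S e^{-(1+s)H(S)},\qquad 0<s\le1.$$

### 4.1 COMPUTING THE SERIES

A set consists of a head and at most one block of each rational slope in $(0,1/2)$. Its score is the sum of their contributions. Hence $\Phi$ is a product, with one factor for the head and one for each slope. The factor for the head lies between $1$ and $\sum_{\ell\ge0}2^{\ell}2^{-(1+s)\ell}=O(1/s)$.

Let $b(a,\ell)$ count the binary words of length $\ell$ with $a$ ones in which no prefix has a fraction of ones above $a/\ell$. A theorem of Bizley [1954] states that, for coprime integers $0<\alpha<\lambda$,

$$1+\sum_{j\ge1}b(j\alpha,j\lambda)z^j=\exp\sum_{j\ge1}\frac1{j\lambda}\binom{j\lambda}{j\alpha}z^j .$$

Apply this to each slope, with $z=e^{-(1+s)\lambda h(\alpha/\lambda)}$. All terms are nonnegative, so

$$\ln\Phi(s)=O(\ln(2/s))+\sum_{a\ge1}\sum_{\ell>2a}\frac1\ell\binom\ell a e^{-(1+s)\ell h(a/\ell)}. \tag{10}$$

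Put $q_a=a^ae^{-a}/a!$. This sequence decreases and is $\Theta(a^{-1/2})$. We have

$$\binom\ell ae^{-\ell h(a/\ell)}=q_a\frac{q_{\ell-a}}{q_\ell},\qquad 1\le\frac{q_{\ell-a}}{q_\ell}\le1+O(a/\ell),$$

where the upper bound follows from Stirling's formula. We also use the classical identity $\sum_{a\ge1}q_a/a=1$. It says that the tree function $\sum_a a^{a-1}z^a/a!$ equals $1$ at $z=1/e$.

By Equation 1, the remaining factor $e^{-s\ell h(a/\ell)}$ lies between $e^{-sa}(\ell/a)^{-sa}$ and $(\ell/a)^{-sa}$. Comparison with the integrals from $3a$ and from $2a$ gives

$$\frac{3^{-sa}}{sa}\le\sum_{\ell>2a}\frac{(\ell/a)^{-sa}}\ell\le\frac1{sa}.$$

In addition, $\sum_{\ell>2a}(a/\ell^2)(\ell/a)^{-sa}\le2^{-sa}$. The double sum in Equation 10 is therefore at most

$$\frac1s+O\Big(\sum_aq_a2^{-sa}\Big)=\frac1s+O(s^{-1/2}).$$

It is at least

$$\frac1s\sum_a\frac{q_a}a(3e)^{-sa}\ge\frac1s-\frac1s\sum_a\frac{q_a}a\min(1,3sa)=\frac1s-O(s^{-1/2}).$$

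Thus

$$\ln\Phi(s)=1/s+O(s^{-1/2}). \tag{11}$$

### 4.2 COUNTING THE ENTRIES

Since $A(L)\le e^{(1+s)L}\Phi(s)$, the choice $s=L^{-1/2}$ gives

$$\ln A(L)\le L+2\sqrt L+O(L^{1/4}). \tag{12}$$

For a lower bound, let $L$ be large and define $x$ by $x+x^{9/10}=L-1$. Put $s=x^{-1/2}$, $\delta=x^{-1/10}$ and $\eta=\delta s/4$. Draw $S$ with probability $e^{-(1+s)H(S)}/\Phi(s)$. Markov's inequality gives

$$\Pr[H>(1+\delta)x]\le\frac{\Phi(s-\eta)}{\Phi(s)}e^{-\eta(1+\delta)x},$$

$$\Pr[H<(1-\delta)x]\le\frac{\Phi(s+\eta)}{\Phi(s)}e^{\eta(1-\delta)x}.$$

By Equation 11, the logarithm of each right side is at most

$$-\delta^2/(6s)+O(s^{-1/2})=-x^{3/10}/6+O(x^{1/4}).$$

So $|H-x|\le\delta x$ with probability at least $1/2$. It follows that

$$\sum_{H(S)\le L-1}e^{-H(S)}\ge\tfrac12e^{s(1-\delta)x}\Phi(s)\ge e^{2\sqrt L-O(L^{2/5})}.$$

Split the scores into unit intervals. For some $y\le L$, we obtain $e^{-y}A(y)\ge e^{2\sqrt L-O(L^{2/5})}$.

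It remains to pass from $y$ to $L$. Shift the elements of a set $S$ up by $j$, and add any subset of $[j]$. The new score is at most $H(S)+j\ln2$. This follows from Equation 3, using $j$ zero weights followed by the optimal weights for $S$. Hence $A(y+j\ln2)\ge2^jA(y)$. Taking $j=\lfloor(L-y)/\ln2\rfloor$ gives

$$\ln A(L)\ge L+2\sqrt L-O(L^{2/5}). \tag{13}$$

We can now combine the two phases. Suppose that $r_w(S)\le k$. Lemma 2 gives $H(S)\le\ln k+O((\ln k)^{2/5}\ln\ln k)$. The position of $S$ in the schedule is at most $A(H(S))$, which Equation 12 bounds.

In the other direction, Equation 4 shows that each of the $A(\ln k)$ sets of score at most $\ln k$ can have rank at most $k$. The rank of $S$ counts $\emptyset,\{1\},\dots,\{\max S\}$, so all these sets lie in $[k-1]$. Thus $U(k)\ge A(\ln k)$ whenever $n\ge k-1$. This proves our main result.

**Theorem 1.** *For any number $n$ of independent binary variables and any probabilities, every instantiation of rank at most $k$ occurs among the first*

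$$k\exp\!\Big(2\sqrt{\ln k}+O\big((\ln k)^{2/5}\ln\ln k\big)\Big)$$

*outputs of* **Generate-schedule**, *as $k\to\infty$. If $n\ge k-1$, every schedule needs at least*

$$k\exp\!\Big(2\sqrt{\ln k}-O\big((\ln k)^{2/5}\big)\Big)$$

*entries to give this guarantee.*

### 4.3 COULD FIXED WEIGHTS DO AS WELL?

A simpler plan is to choose substitute weights $0<\gamma_1\le\dots\le\gamma_n$, possibly depending on $n$, and run $\otimes$ on them. We call the resulting schedule *additive*. We show that it cannot have a polynomial guarantee.

Fix $C\ge1$. Take $M$ large, and let $n=2^{\lfloor M/C\rfloor}-1$. Suppose that an additive schedule puts every nonempty $S$ at position at most $(\min_wr_w(S))^C$.

Let $M\le m\le\sqrt n$, and put $j=\lceil2Cm/\log_2m\rceil\le m/4$. The set $[2m]$ can have rank $4^m$. There are at least $m^j\ge4^{Cm}$ subsets of $[m^2]$ of size $j$, so they cannot all precede $[2m]$. Hence

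$$j\gamma_{m^2}\ge\gamma([2m])\ge m\gamma_m,$$

and so $\gamma_{m^2}\ge4\gamma_m$. Repeated squaring, starting at $m=M$, gives

$$\gamma_n\ge\Big(\frac{\ln n}{2\ln M}\Big)^2\gamma_M>M\gamma_M .$$

All $2^M$ subsets of $[M]$ therefore precede $\{n\}$. But $\{n\}$ has rank $n+1$ under equal positive weights, and $(n+1)^C\le2^M$. This is a contradiction.

**Proposition 1.** *For every $C$ there is an $n$ for which every additive schedule on $n$ binary variables puts some instantiation beyond position $k^C$, where $k$ is its rank under some sorted weights.*

## 5 MULTIPLE STATES AND DEPENDENT VARIABLES

The lists given to $\otimes$ may have any length. We now bound $U(k)$ for an arbitrary pattern, first when the total number of states is small and then in general. After that we turn to networks with arcs.

### 5.1 NETWORKS WITH FEW STATES

Let $L$ be large. Consider a pattern with $D\le e^{L/3}$ states, and let $1\le k'\le e^L$. We construct a small family of distributions, one of which gives high probability to any instantiation that can have rank at most $k'$.

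Let $r_w(S)\le k'$. We may assume that $S$ is nonempty and, after a perturbation, that all weights are positive. Every subset of $S$ is counted in its rank, so $|S|\le2L$.

Draw $T$ from $P_{\beta w}$, where $\beta\ge0$. The mean of $w(T)$ is continuous in $\beta$ and tends to zero. If this mean is at most $w(S)$ at $\beta=0$, take $\beta=0$. Otherwise choose $\beta$ so that it equals $w(S)$. Put $\theta=\beta w$. In both cases $\mathrm{Ent}(T)=\theta(S)+\ln Z(\theta)$, and Lemma 1 gives

$$\theta(S)+\ln Z(\theta)\le\ln(k'D^3)\le2L. \tag{14}$$

We first round the weights. Let $\varepsilon=(\ln L)/\sqrt L$. Define levels $u_j=\varepsilon(1+\varepsilon)^j$ for $0\le j\le J$, where $J=O(\sqrt L)$ is the least index with $u_J\ge2L$. Round each weight of $\theta$ up to the nearest level, or to infinity if there is none. The result $\theta'$ satisfies

$$Z(\theta')\le Z(\theta),\qquad \theta'(S)\le(1+\varepsilon)\theta(S)+\varepsilon|S|\le\theta(S)+4\varepsilon L.$$

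We next round the positions at which the levels change. The faults with $\theta'\le u_j$ form an initial segment $[x_j]$. Let $n_i(x)$ be the number of faults of variable $i$ in $[x]$, and put

$$f_j(x)=\sum_i\ln\big(1+e^{-u_j}n_i(x)\big).$$

This function depends only on the pattern, $L$ and $j$. Since $Z_i(\theta')\ge1+e^{-u_j}n_i(x_j)$, we have $f_j(x_j)\le2L$.

Let $y_j\ge x_j$ be the last position with $f_j(y_j)\le\lceil f_j(x_j)\rceil$. Give fault $o$ the weight $\theta''_o=\min\{u_j:o\le y_j\}$, with infinity for an empty minimum. Then $\theta''\le\theta'$. The vector $\theta''$ is determined by the integers $\lceil f_j(x_j)\rceil$, so it belongs to a family of at most $(2L+2)^{J+1}$ vectors.

A fault whose weight was lowered to $u_j$ lies in $(x_j,y_j]$. Therefore

$$\frac{Z_i(\theta'')}{Z_i(\theta')}\le1+\sum_j\frac{e^{-u_j}(n_i(y_j)-n_i(x_j))}{1+e^{-u_j}n_i(x_j)}\le\prod_j\frac{1+e^{-u_j}n_i(y_j)}{1+e^{-u_j}n_i(x_j)}.$$

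Taking logarithms and summing over $i$ gives

$$\ln Z(\theta'')-\ln Z(\theta')\le\sum_j\big(f_j(y_j)-f_j(x_j)\big)\le J+1.$$

With Equation 14, this shows that $1/P_{\theta''}(S)\le k'D^3e^{4\varepsilon L+J+1}$. Each member of the family accounts for at most that many instantiations. Thus

$$U(k')\le k'D^3e^{O(\sqrt L\ln L)}. \tag{15}$$

### 5.2 ARBITRARY INDEPENDENT VARIABLES

Now take any pattern, let $L=\ln k$ be large, and suppose that $r_w(S)\le k$. We reduce the number of variables, and then the lengths of their lists, until Equation 15 applies.

As before, $|S|\le\log_2k$ and every fault in $S$ has number less than $k$. Number the variables in the order of their first faults. The variables used by $S$ then also have numbers less than $k$. The product of the pairwise differences of these numbers has $O(L^3)$ prime factors. Hence some prime $P\le L^4$ gives them distinct residues.

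Merge the variables in each residue class into one variable that has all their faults. The set $S$ is still an instantiation. Every instantiation of the merged network is also one of the original network, so the rank of $S$ has not increased.

Order the states of each merged variable with the mode first and the faults by number. Let $a_i$ be the position of the state that $S$ gives to variable $i$. Replacing states by earlier ones does not increase the weight, so $\prod_ia_i\le k$. Call $i$ *deep* if $a_i>e^{\sqrt L}$. At most $\sqrt L$ variables are deep.

Record $P$, the set of deep variables, and $\lfloor\ln a_i\rfloor$ for each deep variable. There are $e^{O(\sqrt L\ln L)}$ possible records. Fix one, and let $t$ be the sum of its recorded logarithms. There are at most $e^{t+\sqrt L}$ possibilities for $S$ on the deep variables.

Delete the deep variables, and truncate every other list to its first $\lfloor e^{\sqrt L}\rfloor$ states. The resulting pattern is determined by the record and has at most $L^4e^{\sqrt L}$ states. Any instantiation of it that is no heavier than the rest of $S$ can be combined with any of the first $a_i$ states of each deep variable. So the rest of $S$ has rank at most $ke^{-t}$ in this pattern.

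By Equation 15, the rest of $S$ has at most $ke^{-t}e^{O(\sqrt L\ln L)}$ possibilities. (If no variable remains, there is just one.) Multiplying the three counts gives the following.

**Theorem 2.** *For every pattern of independent variables, with any numbers of states, there is a schedule that contains every instantiation of rank at most $k$ among its first*

$$k\exp\!\big(O(\sqrt{\ln k}\,\ln\ln k)\big)$$

*entries, as $k\to\infty$. The bound is uniform over patterns.*

Conditioning extends this to common causes of failure. Suppose that the remaining variables are independent given a set of variables with $c$ joint states. Sort once for each joint state, and interleave the $c$ schedules. An instantiation of rank at most $k$ also has rank at most $k$ within its own joint state, so the bound is multiplied by $c$.

### 5.3 CHAINS

For dependent variables we must decide what is to be sorted. We allow the most probable completions to be computed exactly first, as they are in the algorithm of Srinivas and Nayak.

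Consider a chain $X_1\to\dots\to X_n$, with a dummy one-state node $X_0$ in front. Let $m_i(x)$ be the largest conditional probability of an assignment to $X_{i+1},\dots,X_n$ given $X_i=x$. The *regret* of a transition from $x$ to $y$ is

$$\ln\frac{m_{i-1}(x)}{P(X_i=y\mid X_{i-1}=x)\,m_i(y)}.$$

The regrets of an instantiation add up to the logarithm of the ratio of the largest probability to its own. For independent variables they are the weights of Section 2.1. We now let a schedule depend on the order of all the regrets, and show that this is not enough.

Take $n=2j$. The odd variables have states *stop*, $A$ and $B$. The even variables have states *stop* and *go*, and $X_0$ is in state *go*. Stage $t$ consists of the transitions into $X_{2t-1}$ and $X_{2t}$. With $\sigma=10^{-t}$, assign these costs in stage $t$:

| Transition | Cost |
|---|---|
| any state to *stop* | $0$ |
| *go* to $A$ | $\sigma$ |
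| *go* to $B$ | $3\sigma$ |
| $B$ to *go* | $4\sigma$ |
| $A$ to *go* | $5\sigma$ or $7\sigma$ |
| *stop* to any other state | $1$ |

The distribution proportional to $e^{-\text{total cost}}$ is a Markov chain with positive tables. Every partial assignment $X_1,\dots,X_i$ has a completion of zero further cost, so the regrets equal the costs. Their order is the same for all $2^j$ ways of making the choices in the table.

In stage $t$, the route from *go* to *go* through $B$ costs $7\sigma$. The route through $A$ costs $6\sigma$ or $8\sigma$. Let $S$ take the cheaper route in every stage. The $2^j$ choices give $2^j$ different instantiations $S$.

The cost of $S$ is less than $1$, so an instantiation that costs no more never leaves *stop*. Nor can it complete a dearer route. The first such route costs an extra $\sigma$, while all later stages of $S$ together cost at most $7\sigma/9$. Such an instantiation therefore equals $S$, or follows $S$ up to some stage and then stops in one of three ways. The rank of $S$ is at most $3j+1$.

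**Theorem 3.** *For chains of $2j$ variables with at most three states each, a schedule that depends only on the order of the regrets can need $2^j$ entries to cover the instantiations of rank at most $3j+1$.*

## 6 RELATED WORK

The question studied here starts from the domination relation of Srinivas and Nayak [1996]. Their algorithm uses the numerical values and returns the exact order. Diagnosis without precise priors was considered by de Kleer [1990], who takes failures to be rare and equally likely.

The closest work on schedules is in decoding. Duffy *et al.* [2022] order error patterns by the sum of their sorted positions. Condo *et al.* [2021] describe the domination order that remains valid after the sort, and propose a schedule that multiplies the $i$th smallest position by $i$. Both schedules perform well on the channels for which they were designed. In the worst case, they put the set $\{k-1\}$, which can have rank $k$, behind $2^{\Omega(\sqrt k)}$ and $2^{\Omega(k^{1/3})}$ sets respectively. Wan and Zhang [2024] tune the schedule to a known channel. Li and Zhang [2025] show that an additive schedule tuned to the channel achieves its symmetric capacity. Theorem 1 needs no distribution over the weights and holds for each instantiation separately. Proposition 1 shows that additive schedules cannot give such a guarantee.

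Ordering by a maximized likelihood is a familiar device in universal guessing [Arikan and Merhav, 1998], and Feder and Lapidoth [1998] merge the rankings of a family of models. Razeghi [2026] studies minimax guesswork regret for soft-information decoding under channel uncertainty. Our series $\Phi$ is a damped form of the sum of maximized likelihoods of Shtarkov [1987].

For monotone probabilities on $n$ positions, Kotłowski *et al.* [2016] use a covering by step functions to obtain logarithmic-loss regret $O(n^{1/3}\log^{2/3}n)$. A regret bound of this kind compares position with reciprocal probability, and it depends on $n$. Our bounds compare position with rank and depend on $k$ alone. Section 5.1 also uses a covering by step functions, adapted to the pattern.

Several other tools are borrowed. Equation 5 is a standard guessing inequality (see [Arikan, 1996]). The passage from midpoints to chords in Section 3.1 comes from the theory of approximately convex functions [Ng and Nikodem, 1993]. The use of a small prime in Section 5.2 follows Fredman *et al.* [1984].

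## 7 CONCLUSION

For independent variables, one sort confines the $k$ most probable instantiations to a list of length $k^{1+o(1)}$. For binary variables the list is the same for every network and is easy to generate. When their number is unrestricted, its overhead $e^{(2+o(1))\sqrt{\ln k}}$ is the best possible. Sorting the regrets gives no comparable guarantee for chains.

Three questions remain. We do not know whether the factor $\ln\ln k$ in Theorem 2 is needed, or whether the constant 2 holds for all patterns. We have given a lazy generator only for binary variables. Finally, our bounds are asymptotic and worst-case, and we have not measured how the schedule compares with tuned schedules at practical list lengths.
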